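# Induced Random Balls Do Not Suffice for Estimating Graph Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Maehara and NT proposed RBS-GNN, a network that samples random balls from a large graph and reads the subgraph induced by their union. Their universality theorem says that it estimates every parameter estimable with constantly many random neighborhood queries. We show that this is false. We give a parameter that has a bounded unbiased estimator using eight queries, but that cannot be estimated from the induced subgraph for any number of balls, branching factor, or radius. The failure persists when the roots are marked, and it also occurs for a Lipschitz parameter in the randomized Benjamini–Schramm distance. One integer feature per vertex, the number of times that vertex was expanded, restores universality. We also determine the Rademacher complexity and minimax learning error of Lipschitz parameters up to constant factors. The very slow generalization rate of Maehara and NT turns out to be unavoidable.

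## 1 Introduction

When a graph is too large to process, one can sample some vertices, repeatedly sample their neighbors, and pass the induced subgraph to a graph neural network (GNN). Maehara and NT [1] formalized this pipeline as the *random ball sampling GNN* (RBS-GNN). They state that it matches every algorithm making constantly many vertex, neighbor, and adjacency queries [1, Theorem 4].

A large sample does contain all the vertices that such an algorithm would see. However, the induced subgraph does not record how they were reached, and a vertex adjacent to a root may have been sampled in the last layer. This raises the question: *can a network that sees only the induced subgraph match an algorithm that remembers its queries?*

**Contributions.** We answer this question negatively and determine how far the generalization bound of [1] can be improved.

- We exhibit one estimable parameter that no RBS-GNN estimates (Theorem 5.1 and Corollary 5.2). The obstruction is information-theoretic and covers all hyperparameters. It refutes Theorem 4, Lemma 5, and Theorem 17 of [1] as stated.
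- We show that the obstruction also affects a Lipschitz parameter and a linear three-layer mean-aggregation GNN (Propositions 6.1 and 6.2).
- We restore universality by adding a single vertex feature (Theorem 5.5).
- We give matching upper and lower bounds for learning Lipschitz parameters (Theorem 6.3). Improving the dependence on the number of training graphs was left open in [1]. Without further assumptions, only the constant in the exponent can be improved, and we determine it.

## 2 Related Work

**Canonical Testers.** Goldreich and Trevisan [2] proved that dense graph testers need only inspect a uniformly random induced subgraph. Czumaj, Fichtenberger, Peng, and Sohler [3] gave canonical testers for the random neighbor model, and [1] adapts their argument. The testers of [3] retain the *traversed* edges, so our example does not apply to them.

**Inference Without the Sampling History.** The closest negative result we know is due to Klusowski and Wu [4, Appendix C]. They show that hiding which vertices were selected in one-step neighborhood sampling increases the minimax risk in some regimes. In our setting the selected vertices are revealed, and consistent estimation is still impossible.

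On the positive side, Cooper [5] studies the recovery of vertex weights from occupation times of a random walk. Maystre and Grossglauser [6] show that per-vertex traffic counts are sufficient statistics in a network choice model. Theorem 5.5 uses the same factorization idea, which also underlies partial exchangeability of Markov chains [7].

**Sampling in GNNs.** GraphSAGE [8] keeps the layers of its sample, whereas shaDow-GNN [9] treats an extracted subgraph as a new input graph. We show that discarding the layers reduces expressive power in the model of [1].

**Generalization.** Covering numbers are a standard tool for learning Lipschitz functions [10]. Levin and Chandrasekaran [11] obtain generalization rates across input sizes for other sampling metrics. For the randomized Benjamini–Schramm distance, the only earlier bound we know is the upper bound of [1, Theorem 10].

## 3 Preliminaries

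### 3.1 Graphs

Graphs are finite, simple, and undirected. They form a subclass of the directed graphs of [1], so our lower bounds apply there. Two vertex sets are *joined* if all edges between them are present. Logarithms are in base two, and $d_{TV}$ is total variation distance.

### 3.2 Computational Model

An algorithm in the *random neighborhood model* may sample a uniform vertex, sample a uniform neighbor of a known vertex, or test two known vertices for adjacency. Vertices are opaque handles that can be compared for equality. A neighbor query at an isolated vertex returns that vertex.

Let $F(k,b,r)$ be the forest of $k$ complete $b$-ary trees of depth $r$. We call its elements *nodes*. A *run* on $G$ is a random map $\phi:F(k,b,r)\to V(G)$. Roots go to independent uniform vertices, and each child independently goes to a uniform neighbor of its parent's image. This is the sampler of [1, Algorithm 1].

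Let $Z_{k,b,r}(G)$ be the isomorphism class of the subgraph induced by the image of $\phi$, with the $k$ roots individually marked. Write $z_{k,b,r}(G)$ for its law, and abbreviate the case $k=b=r$ by $Z_r$ and $z_r$. The *sampling distance*, which induces the randomized Benjamini–Schramm topology, is
$$d(G,H)=\sum_{r\ge1}2^{-r}d_{TV}(z_r(G),z_r(H)).$$

**Definition 3.1.** A parameter $f$ is *estimable* if, for every $\epsilon>0$, an algorithm with a bounded number of queries has error below $\epsilon$ with probability at least $1-\epsilon$ on every graph. It is *ball-estimable* if this guarantee is achieved by a possibly randomized function of $Z_{k,b,r}(G)$, where $k,b,r$ may depend on $\epsilon$.

Every RBS-GNN and every canonical estimator of [1] is a function of some $Z_{k,b,r}(G)$.

## 4 Two Graphs with Nearly the Same Random Balls

The core of our construction is a complete bipartite graph with sides $S^+$ and $S^-$. Some walks arrive from a block joined to both sides, and so they enter the larger side. The two graphs differ in which side is larger.

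A fraction $1/b$ of each side is *active* and sends its children to the opposite side. The other vertices send their children into a huge clique. A node in one side therefore has, on average, one child in the other. Over an even number of layers, the sides receive equal expected numbers of nodes, whichever was entered first. The fluctuations could still reveal the order, so we hide them with walks that arrive in the last two layers.

**Parameters.** Fix $b,r\ge1$ and a rational $\gamma\in(0,1/4]$, and put $q=1/2-\gamma$.

- If $r\ge3$, let $m=r-2$, and choose $a\in\{1,2\}$ so that $T=r-a$ is even.
- If $r\le2$, let $m=a=2$.

Put $h=m+5$. Let $N$ tend to infinity through multiples of $4b$ for which $\gamma N$ is an integer.

**Blocks.** For a sign $\sigma\in\{+,-\}$, the graph $G^\sigma$ has the following disjoint blocks.

| Role | Blocks | Sizes |
|---|---|---|
| start vertices | $R$ | $N^{2h}$ |
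| signal path | $O_1,\dots,O_a$ | $\gamma N^{h+1}$ for $O_1$; $N^{h+2}$ for $O_2$ |
| two noise paths | $U_1^\pm,\dots,U_m^\pm$ | $N^{h+1}/4$ for $U_1^\pm$; $N^{h+i}$ for $U_i^\pm$, $i\ge2$ |
| probe | $Q$ | $qN^{h+1}$ |
| smaller side | $S^{-\sigma}$ | $N^{h+m+2}$ |
| larger side | $S^{\sigma}$ | $N^{h+m+3}$ |
| sink | $L$ | $N^{h+m+4}$ |

In each side $S^\tau$, fix an active subset $A^\tau$ of size $|S^\tau|/b$.

**Edges.** The edges are exactly the following.

1. Split $O_1\cup U_1^+\cup U_1^-\cup Q$ into $N^h$ groups of size $N$, each meeting these four blocks in proportions $\gamma,\frac14,\frac14,q$. Join each group to its own $N^h$ vertices of $R$.
2. Join consecutive blocks of each path. Join $O_a$ to both sides, and join $U_m^\tau$ to $S^\tau$ for each sign $\tau$.
3. Join $S^+$ to $S^-$.
4. Make $L$ a clique, and join it to $Q$ and to the inactive vertices of both sides.
5. Join $Q$ to $S^+$.

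Both graphs are connected and have the same number of vertices. Rule 5 is the only edge rule that treats the signs differently. Its edges are almost never traversed, but adjacency queries detect them.

**The Ideal Process.** In the *ideal process with sign $\sigma$*, every root has label $R$. Children receive labels independently, given their parent's label, as follows.

| Parent | Child |
|---|---|
| $R$ | $O_1,U_1^+,U_1^-,Q$ with probabilities $\gamma,\frac14,\frac14,q$ |
| a path block other than the last | the next block of that path |
| $O_a$ | $S^\sigma$ |
| $U_m^\tau$ | $S^\tau$ |
| $A^\tau$ | $S^{-\tau}$ |
| $S^\tau\setminus A^\tau$, $Q$, or $L$ | $L$ |

A node sent to $S^\tau$ lies in $A^\tau$ independently with probability $1/b$. The *summary* $\Sigma^\sigma$ consists of the labels of the depth-one nodes and the total numbers of nodes in $A^+,A^-,S^+,S^-$.

**Lemma 4.1.** Fix any forest $F(k',b',r')$. Its run on $G^\sigma$ can be coupled with the ideal process so that, with probability $1-O(1/N)$, the run is injective, every node lands in the set named by its label, and
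$$Z_{k',b',r'}(G^\sigma)=\Psi(\Sigma^\sigma).$$
The map $\Psi$ depends on neither $\sigma$ nor $N$.

## 5 Main Result

Complete proofs of all statements appear in Appendix A.

### 5.1 RBS-GNN Is Not Universal

Let $(X_t)$ and $(X'_t)$ be independent simple random walks from uniform vertices. Writing $\sim$ for adjacency, define
$$p(G)=\Pr[X'_1\sim X_2]-\Pr[X'_1\sim X_3].$$
Two vertex queries, four neighbor queries, and two adjacency queries give an unbiased estimate in $\{-1,0,1\}$. By Hoeffding's inequality, $p$ is estimable with $O(\epsilon^{-2}\log(2/\epsilon))$ queries. The same is true on directed graphs.

**Theorem 5.1.** Let $k,b,r\ge1$, let $\gamma\in(0,1/4]$ be rational, and put
$$\eta=24\sqrt{r\,b^{4-r}}+kb\,(3/4)^{kb-1}.$$
For all large $N$, the graphs of Section 4 satisfy
$$|p(G^+)-p(G^-)|>\gamma/5$$
and
$$d_{TV}\big(z_{k,b,r}(G^+),z_{k,b,r}(G^-)\big)\le\sqrt\gamma\,\min\{36,\eta\}.$$

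**Corollary 5.2 (Non-Universality).** The parameter $p$ is estimable but not ball-estimable. More precisely:

1. For all $k,b,r$, every estimator based on $Z_{k,b,r}$ has, on some graph, error above $10^{-5}$ with probability at least $0.32$.
2. Every estimator based on $Z_r$ has, on some graph, error above $1/40$ with probability at least $1/2-r^{-(1/2-o(1))r}$.

Both statements hold even if the estimator knows the number of vertices.

The theorem follows from two lemmas. The first shows that short walks detect the larger side. Put
$$\Delta_t=\begin{cases}0,&t\le a,\\ \gamma(-1/b)^{t-a-1},&t>a.\end{cases}$$

**Lemma 5.3.** For a depth-$t$ node, the probability of lying in $S^+$ under the ideal process with sign $+$, minus that under sign $-$, is $\Delta_t$. Moreover,
$$p(G^+)-p(G^-)\longrightarrow q(\Delta_2-\Delta_3),\qquad |\Delta_2-\Delta_3|\ge\gamma.$$

The second shows that the summary hides the larger side.

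**Lemma 5.4.** On $F(k,b,r)$, the summaries $\Sigma^+$ and $\Sigma^-$ have the same law if $b=1$ or $r\le2$. Otherwise,
$$d_{TV}(\Sigma^+,\Sigma^-)\le24\sqrt{\gamma\,T\,b^{2-T}}+2\gamma\,kb\,(3/4)^{kb-1}.$$

**Relation to the Universality Theorem.** The proof of [1, Lemma 5] simulates a query algorithm inside the sampled subgraph and averages over the possible simulations. This requires that the conditional law of the run, given that subgraph, not depend on $G$. However, a feasible run $\phi$ has probability
$$|V(G)|^{-k}\prod_{v}\max\{1,\deg v\}^{-b\,w(v)},\tag{1}$$
where $w(v)$ is the number of non-leaf nodes mapped to $v$. Runs with the same image can have different counts $w$. Their relative probabilities then depend on degrees that the sample does not show.

### 5.2 One Vertex Feature Restores Universality

Call $w(v)$ the *expansion count* of $v$. Recording it requires no extra queries. In an injective run it is a single bit, which says whether $v$ lies outside the last layer.

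**Theorem 5.5.** The output law of any $\ell$-query algorithm can be reproduced exactly from the induced subgraph of a run of $F(\ell,\ell,\ell)$ with $w$ as a vertex feature. Root marks are not needed. Consequently, a parameter is estimable if and only if it is estimable by an RBS-GNN whose universal GNN component receives this feature.

**Relation to the Continuity Theorem.** Theorem 7 of [1] identifies estimability with uniform continuity in $d$. The implication from continuity to estimability is unaffected by our example. The proof of the converse uses [1, Lemma 5], and we neither prove nor refute that converse. If $w$ is included in each $Z_r$, Theorem 5.5 supplies the missing step for the resulting distance.

## 6 Theoretical Applications

### 6.1 Continuity Is Not Sufficient

Let $e_j(G)$ be the expected number of edges in $Z_j(G)$.

**Proposition 6.1.** The parameter $\tilde p=(36e_2-e_3)/648$ is estimable and Lipschitz with respect to $d$. Theorem 5.1 and Corollary 5.2 hold with $\tilde p$ in place of $p$.

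Thus one large sample cannot recover even the expected edge counts of small samples.

### 6.2 Message-Passing Parameters

Theorem 17 of [1] implies that every estimable parameter invariant under Weisfeiler–Leman (WL) color refinement is estimable by an RBS-GNN. This restricted claim also fails.

**Proposition 6.2.**

1. The parameter $p$ is invariant under color refinement.
2. For graphs with a vertex feature $x\in\{-1,0,1\}$, let $p_x(G)=\mathbb E[x(X_2)-x(X_3)]$. The graphs $G^\pm$ can be given features such that $p_x(G^+)$ and $p_x(G^-)$ have opposite signs and absolute values above $\gamma/2$. The total variation bound of Theorem 5.1 still holds when the features are observed.

The parameter $p_x$ is computed by three linear mean-aggregation layers and a mean readout. Its sign classifies each pair perfectly, while every RBS-GNN with the given hyperparameters has accuracy at most $1/2+18\sqrt\gamma$ on a uniformly chosen member of the pair.

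### 6.3 Rademacher Complexity

Let $\mathcal F$ be the class of $[0,1]$-valued parameters that are $1$-Lipschitz with respect to $d$. For independent $G,G_1,\dots,G_n\sim\mathcal D$ and independent uniform signs $\zeta_i$, define
$$\mathcal R_n=\sup_{\mathcal D}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\zeta_if(G_i),\qquad 
\mathcal E_n=\inf_{\hat f}\sup_{\mathcal D,\ f\in\mathcal F}\mathbb E|\hat f(G)-f(G)|.$$
The learner $\hat f$ sees all graphs in full, together with the exact labels $f(G_i)$.

**Theorem 6.3.** For large $n$, let $\rho>1$ solve $\rho^{2\rho}=\log\log n$. Both $\mathcal R_n$ and $\mathcal E_n$ are $\Theta(2^{-\rho})$. In particular, both equal
$$(\log\log n)^{-(1/2+o(1))/\log\log\log\log n}.$$
The same holds if expansion counts are included in the definition of $d$.

**Comparison with Existing Results.** Theorem 10 of [1] gives an upper bound of this shape with an unspecified constant in the exponent. Theorem 6.3 shows that the shape is optimal for every learner, even with noiseless labels and complete observation.

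## 7 Conclusion

Passing from a run to its induced subgraph loses information that no choice of hyperparameters recovers. Expansion counts retain everything a query algorithm needs. With or without them, distribution-free learning of Lipschitz parameters has the slow rate of Theorem 6.3.

Our counterexample concerns the sampler of [1], which pools balls with a common radius and branching factor. It does not cover other forest shapes or separate samples of several radii. Whether estimability implies uniform continuity in the original distance remains open.

## References

[1] T. Maehara and H. NT. Learning on random balls is sufficient for estimating (some) graph parameters. arXiv:2111.03317, 2021.

[2] O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms* 23, 2003.

[3] A. Czumaj, H. Fichtenberger, P. Peng, and C. Sohler. Testable properties in general graphs and random order streaming. arXiv:1905.01644, 2019.

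[4] J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. arXiv:1802.07773, 2018.

[5] J. N. Cooper. Deducing vertex weights from empirical occupation times. arXiv:0905.4391, 2009.

[6] L. Maystre and M. Grossglauser. ChoiceRank: Identifying preferences from node traffic in networks. *ICML*, 2017.

[7] P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Annals of Probability* 8, 1980.

[8] W. Hamilton, R. Ying, and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.

[9] H. Zeng et al. Decoupling the depth and scope of graph neural networks. *NeurIPS*, 2021.

[10] U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR* 5, 2004.

[11] E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

[12] D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications* 24, 1979.

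## Appendix A: Complete Proofs

### A.1 Theorem 5.1

Throughout this subsection, $N\to\infty$ while all other parameters are fixed.

**Proof of Lemma 4.1.** There are $O(N^{2h-1})$ vertices outside $R$. Hence, with probability $1-O(1/N)$, all roots land in $R$ and are attached to different groups. A step from $R$ has exactly the ideal law.

At any other vertex, the target listed in the ideal process contains all but an $O(1/N)$ fraction of the neighbors:

- At a path block other than $O_a$, the next block or side is at least $N$ times as large as the set of backward neighbors.
- At $O_a$, the side $S^\sigma$ is at least $N$ times as large as $S^{-\sigma}$ and as the set of backward neighbors.
- At $A^\tau$, the opposite side has at least $N^{h+m+2}$ vertices, and there are $O(N^{h+m+1})$ other neighbors.
- At $Q$, $L$, or an inactive vertex, there are at least $N^{h+m+4}-1$ neighbors in $L$ and $O(N^{h+m+3})$ others.

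A step into a side is uniform on that side, so it is active with probability $1/b$. Couple the two processes node by node. Every degree is at least $N$, so each step repeats an earlier vertex with probability $O(1/N)$. A union bound over the fixed forest gives the coupling.

On the good event, each root is adjacent in the sample to exactly its children. Adjacency between other sampled vertices depends only on their labels, by rules independent of $\sigma$. The depth-one labels determine the counts in $Q$ and in all path blocks. The summary gives the active and inactive counts in each side, and all remaining non-root nodes lie in $L$. These data determine the rooted induced subgraph up to isomorphism. ∎

**Proof of Lemma 5.3.** The sign affects only walks that enter the signal path, which happens with probability $\gamma$. Such a walk reaches $S^\sigma$ at time $a+1$. At a time $t>a$, it is still in the sides with probability $b^{-(t-a-1)}$, having changed sides at each step. This gives $\Delta_t$.

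Apply Lemma 4.1 to $F(2,1,3)$, which describes two independent walks. Exchanging all signs maps one ideal process to the other and preserves edge rules 1–4. These edges therefore contribute equally to the limits of $p(G^+)$ and $p(G^-)$.

An edge of rule 5 joins $X'_1$ to $X_t$ exactly when $X'_1\in Q$ and $X_t\in S^+$. By independence, these edges contribute the difference $q\Delta_t$. Finally, $\Delta_2-\Delta_3$ equals $\gamma(1+1/b)$ if $a=1$, and $-\gamma$ if $a=2$. ∎

To hide the fluctuations, we use the classical method of extracting a Bernoulli part [12].

**Lemma A.1.** Let $b\ge2$. Let $\xi\sim\mathrm{Bin}(b,1/b)$ and, given $\xi$, let $\xi'\sim\mathrm{Bin}(b\xi,1/b)$. If $\mathbf Y$ is a sum of $M$ independent copies of $(\xi,\xi')$, then for every $v\in\mathbb Z^2$,
$$d_{TV}(\mathbf Y,\mathbf Y+v)\le\|v\|_1\sqrt{\frac6{M+1}}.$$

**Proof.** We have $\Pr[\xi=0]\ge1/4$ and $\Pr[\xi=1]\ge1/e$. Hence each of $(0,0),(1,0),(1,1)$ has probability at least $1/12$.

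Fix a coordinate vector $u$. Two of these three points differ by $u$. The law of a summand is therefore a mixture that gives weight $1/6$ to the uniform law on those two points. Condition on which summands use this part and on the values of all the others. The sum is then a constant plus $u\cdot\mathrm{Bin}(B,1/2)$, where $B\sim\mathrm{Bin}(M,1/6)$.

By unimodality, the total variation distance between $\mathrm{Bin}(B,1/2)$ and its unit shift equals its largest atom, which is at most $(B+1)^{-1/2}$. We also have the standard bound
$$\mathbb E\frac1{\mathrm{Bin}(M,\theta)+1}\le\frac1{(M+1)\theta}.\tag{2}$$
Jensen's inequality proves the claim for $v=u$. The triangle inequality extends it to every $v$. ∎

**Proof of Lemma 5.4.** If $r\le2$, no node reaches a side. If $b=1$ and $r\ge3$, every vertex of a side is active, and each signal walk visits each side exactly $T/2$ times. In both cases the summaries have the same law.

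Now let $b\ge2$ and $r\ge3$. The depth-one labels have the same law under both signs, so condition on them. Let $n_0,n_+,n_-$ count the labels $O_1,U_1^+,U_1^-$. Writing $c(\cdot)$ for the number of nodes in a set, it remains to compare the laws of
$$C=\big(c(A^+),\ c(A^-),\ c(S^+)/b,\ c(S^-)/b\big).$$
This vector is the sum of independent contributions from the signal path and the two noise paths.

*Step 1: the signal.* There are $W_0=n_0b^{a-1}$ nodes in $O_a$. For $1\le t\le T$, let $W_t$ count their active descendants at depth $a+t$. Under either sign, $W_t$ has conditional law $\mathrm{Bin}(bW_{t-1},1/b)$ given the past. We use the same process $(W_t)$ for both signs. Put
$$s_i=\sum_{j=0}^{T/2-1}W_{2j+i}\qquad(i=0,1,2).$$
At depth $a+t$, exactly $bW_{t-1}$ signal nodes lie in a side. That side is $S^\sigma$ for odd $t$ and $S^{-\sigma}$ for even $t$. The signal therefore contributes $(s_1,s_2,s_0,s_1)$ to $C$ under sign $+$, and $(s_2,s_1,s_1,s_0)$ under sign $-$. The difference is
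$$(-I,\ I,\ -J,\ J),\qquad I=s_2-s_1,\quad J=s_1-s_0.\tag{3}$$

The process $(W_t)$ is a martingale, and each increment has variance $(1-1/b)W_0$. The variable $J$ is a sum of $T/2$ distinct increments, and $I+J=W_T-W_0$. Orthogonality of the increments gives
$$\mathbb E\big(|J|+|I+J|\big)\le(1+2^{-1/2})\sqrt{TW_0}.\tag{4}$$

*Step 2: the noise.* There are $M_\tau=n_\tau b^{r-3}$ nodes in $U_m^\tau$, all at depth $r-2$. Let $Y_\tau$ count their active children and $Y'_\tau$ their active grandchildren. The pairs $(Y_+,Y'_+)$ and $(Y_-,Y'_-)$ are independent, and they have the laws of Lemma A.1 with $M=M_+$ and $M=M_-$. Under either sign, the noise contributes
$$\big(Y_++Y'_-,\ \ Y'_++Y_-,\ \ M_++Y_-,\ \ M_-+Y_+\big).$$

Shift $(Y_+,Y'_+)$ by $(J,I+J)$, and shift $(Y_-,Y'_-)$ by the negative of that vector. This changes the noise contribution by exactly (3). Condition on $(W_t)$, apply Lemma A.1 to each pair, and average using (4). The two laws of $C$, given the depth-one labels, are at distance at most
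$$(1+2^{-1/2})\sum_{\tau}\sqrt{\frac{6TW_0}{M_\tau+1}}.$$

Suppose $n_+,n_-\ge1$. Since $r-3=(a-1)+(T-2)$,
$$\frac{W_0}{M_\tau+1}\le b^{2-T}\frac{n_0}{n_\tau}\le2b^{2-T}\frac{n_0}{n_\tau+1}.$$
As $(1+2^{-1/2})\sqrt{12}<6$, the conditional distance is at most
$$6\sqrt{Tb^{2-T}}\sum_\tau\sqrt{\frac{n_0}{n_\tau+1}}.\tag{5}$$

*Step 3: averaging.* The $kb$ depth-one labels are independent. Expanding $n_0$ as a sum of indicators and using (2), we get
$$\mathbb E\frac{n_0}{n_\tau+1}=kb\,\gamma\;\mathbb E\frac1{\mathrm{Bin}(kb-1,1/4)+1}\le4\gamma.$$
By Jensen's inequality, the expectation of (5) is at most $24\sqrt{\gamma Tb^{2-T}}$.

If $n_0=0$, the conditional distance is zero. The only remaining event is that $n_0\ge1$ and some $n_\tau=0$. A union bound gives it probability at most $2\gamma\,kb\,(3/4)^{kb-1}$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 5.1.** By Lemma 5.3, the limiting gap is at least $q\gamma\ge\gamma/4$. By Lemma 4.1, the distance between the sample laws is at most $d_{TV}(\Sigma^+,\Sigma^-)+O(1/N)$. This tends to zero if $b=1$ or $r\le2$.

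Otherwise, Lemma 5.4 and $2\gamma\le\sqrt\gamma$ bound the limit superior by
$$\sqrt\gamma\,\Big(24\sqrt{Tb^{2-T}}+kb\,(3/4)^{kb-1}\Big).$$
Since $T\ge2$ and $b\ge2$, the bracket is at most $24\sqrt2+27/16<36$. It is also strictly below $\eta$, because $r-2\le T<r$. Both claims follow for large $N$. ∎

**Proof of Corollary 5.2.** The closed intervals of radius $\gamma/10$ around $p(G^+)$ and $p(G^-)$ are disjoint. The probabilities that an estimator lands in the correct interval on the two graphs therefore sum to at most $1+\sqrt\gamma\min\{36,\eta\}$.

Take $\gamma=10^{-4}$ for part 1. For part 2, take $\gamma=1/4$ and note that $\eta=r^{-(1/2-o(1))r}$ when $k=b=r$. The graphs have the same number of vertices, so revealing that number changes nothing. ∎

### A.2 Theorem 5.5

**Proof.** Condition on the image $V'$ of the run and on $w$. By (1), the run is uniform among the feasible maps with this image and these counts.

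This set of maps is determined by $G[V']$ and $w$. Feasibility depends only on adjacencies within $V'$ and on which expanded vertices are isolated in $G$. An expanded vertex is isolated in $G$ exactly when it is isolated in $G[V']$. We can therefore draw a uniform map from the set using only the annotated sample. The result has exactly the law of a run.

Now simulate the algorithm on this run:

- Answer a vertex query with an unused root.
- Answer a neighbor query at $v$ with an unused child of the node at which $v$ was first revealed.
- Answer adjacency queries from $G[V']$.

Given the earlier answers, each newly revealed node has the required uniform law. With at most $\ell$ queries, the forest $F(\ell,\ell,\ell)$ is never exhausted. This proves the first claim.

Let $f$ be estimable, and simulate an algorithm with error and failure probability $\epsilon/2$. Output a median of the simulated output law, given the annotated sample. This median has error below $\epsilon$ whenever the conditional failure probability is below $1/2$. By Markov's inequality, that happens with probability at least $1-\epsilon$.

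The median is a function of the isomorphism class of the annotated sample, and there are finitely many such classes. Let the universal GNN approximate the indicator vector of each annotated component's class. With sufficient precision, the sum of these vectors identifies the sample, and a multilayer perceptron can return the median. Conversely, the annotated sample can be obtained with a bounded number of queries. ∎

### A.3 Proofs for Applications

**Proof of Proposition 6.1.** The number of edges in $Z_j$ is at most a constant $c_j$. Hence $e_j$ is estimable by averaging independent runs, and $|e_j(G)-e_j(H)|\le c_j2^jd(G,H)$.

Apply Lemma 4.1 to $F(j,j,j)$. By sign symmetry, only edges between $Q$ and $S^+$ contribute to the limiting difference. The endpoints of such an edge lie in the subtrees of two different depth-one nodes, and these subtrees are independent. There are $j^2$ depth-one nodes, each with $j^{t-1}$ descendants at depth $t$. Therefore
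$$e_j(G^+)-e_j(G^-)\longrightarrow j^2(j^2-1)\,q\sum_{t=2}^jj^{t-1}\Delta_t.$$
This is $24q\Delta_2$ for $j=2$, and $216q\Delta_2+648q\Delta_3$ for $j=3$. Thus $\tilde p$ has the same limiting gap $q(\Delta_2-\Delta_3)$ as $p$, and the proofs in Appendix A.1 apply unchanged. ∎

**Proof of Proposition 6.2.** For part 1, set $g_0=1$ and $g_{t+1}(v)=\sum_{u\sim v}g_t(u)/\deg u$. Then
$$p(G)=\frac1{|V(G)|^2}\sum_v\big(g_2(v)-g_3(v)\big)\sum_{u\sim v}g_1(u).$$
By induction, $g_t(v)$ is determined by the WL color of $v$ after $t+1$ rounds. So $p$ is determined by the color histogram after four rounds.

For part 2, put $x=1$ on $S^+$, $x=-1$ on $S^-$, and $x=0$ elsewhere. The labels determine the features, so Lemma 4.1 and the total variation bound are unchanged. Sign symmetry and Lemma 5.3 give $p_x(G^\pm)\to\pm(\Delta_2-\Delta_3)$, which has absolute value at least $\gamma$. ∎

**Proof of Theorem 6.3.** Assume throughout that $n$ is large.

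*Upper bound.* Let $j=\lfloor\rho\rfloor-2$. For $i\le j$, the sample $Z_i$ has at most $M=2j^{j+1}$ vertices. Even with expansion counts, it takes at most $K=M^{j+1}(M+1)^M2^{M^2}$ values.

Partition all graphs by rounding every coordinate of $z_1,\dots,z_j$ down to a multiple of $2^{-j}/K$. Each cell has diameter at most $2^{1-j}$. The number $D$ of cells is at most $(2^jK+1)^{jK}$, so
$$\log\log D=O(j^{2j+2})=O(\rho^{2\rho-2})=o(\log\log n).$$
In particular, $D\le\sqrt n$.

Replacing each graph by a representative of its cell and applying Cauchy–Schwarz gives $\mathcal R_n\le2^{1-j}+\sqrt{D/n}$. For learning, predict the label of any training graph in the test graph's cell. No such graph exists with probability at most $D/n$, so $\mathcal E_n\le2^{1-j}+D/n$. Both bounds are $O(2^{-\rho})$.

*Lower bound.* Now let $j=\lceil\rho\rceil+5$ and $s=j^{j-4}$, so that $s^2\ge\rho^2\log\log n$. Call a graph a *piece* if it is obtained by joining an arbitrary graph on $s$ vertices to an independent set of size $s$. There are at least $2^{\binom s2}/(2s)!$ non-isomorphic pieces. With $K=2^{\lceil s^2/3\rceil}$, we can therefore choose pairwise non-isomorphic pieces $P_{i,0},P_{i,1}$ for $1\le i\le K$.

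For $\omega\in\{0,1\}^K$, let $G_\omega$ be the disjoint union of the pieces $P_{i,\omega_i}$. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most an $e^{-K/8}$ fraction of all words. Since $e^{K/8}\ge2n$, a greedy choice gives $2n$ words at pairwise distance at least $K/4$.

From any vertex of a piece, a walk hits any specified vertex within two steps with probability at least $1/(2s)$. For a target in the opposite part, one step suffices. For a target in the same part, pass through the opposite part.

The first tree of $F(j,j,j)$ has $j^{j-2}$ nodes at depth $j-2$. Follow one two-step line from each of them. These lines are independent given their starting points. Hence the first ball fails to cover its piece with probability at most
$$2s\exp\big(-j^{j-2}/(2s)\big)=2s\,e^{-j^2/2}\le1/2.$$

Take distinct chosen words $\omega,\omega'$. Consider the event that the first root's component in $Z_j$ is isomorphic to some $P_{i,\omega_i}$ with $\omega_i\ne\omega'_i$. It has probability at least $1/8$ in $G_\omega$. It is impossible in $G_{\omega'}$, where every connected induced subgraph on $2s$ vertices is a whole piece. Thus
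$$d(G_\omega,G_{\omega'})\ge\delta:=2^{-j}/8.$$
Adding expansion counts can only increase this distance.

Every $\{0,\delta\}$-labeling of the $2n$ graphs extends to a member of $\mathcal F$. If $\mathcal H$ is the set labeled $\delta$, take $f(G)=\max\{0,\delta-d(G,\mathcal H)\}$, with $f=0$ when $\mathcal H$ is empty. Let $\mathcal D$ be uniform on the $2n$ graphs.

Under a uniformly random labeling, the test graph is absent from the training set with probability at least $1/2$. Its label is then independent of the training data, so the expected error is at least $\delta/2$. Hence $\mathcal E_n\ge\delta/4$.

Finally, the training set contains at least $n/2$ distinct graphs in expectation. Label a graph $\delta$ exactly when its signs $\zeta_i$ have positive sum. The positive part of a nonempty sum of independent signs has expectation at least $1/2$, so $\mathcal R_n\ge\delta/4$. Both lower bounds are $\Omega(2^{-\rho})$.

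The displayed rate follows from $2^{-\rho}=(\log\log n)^{-1/(2\log\rho)}$ and $\log\rho\sim\log\log\log\log n$. ∎
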